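# Backpropagation Makes Power Sampling Tractable for Transformers with Bounded Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

The power distribution $\pi_\alpha\propto\pi^\alpha$ of a language model is the common target of power sampling, self-reward reinforcement learning (RL), and power self-distillation. Its next-token probabilities are sums over exponentially many suffixes. We show that it can nevertheless be sampled efficiently for every smooth softmax transformer with bounded logits and fixed depth, at every fixed $\alpha$, with no assumption on coverage or realizability.

Let $N$ be the total sequence length, and fix the vocabulary. We give an algorithm that computes $\lceil\log_2N\rceil$ gradients and whose output is within forward KL divergence $\mathrm{polylog}(N)$ of $\pi_\alpha$. Resampling then achieves total variation error $\varepsilon$. The time is polynomial when the completion is at most a constant multiple of the prompt length, and quasi-polynomial in general. Given the norm bounds, the exponent does not depend on the width. The same result holds for KL-regularized RL with a transformer reward model.

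Three lower bounds complement the algorithm. Any sampler that sees only next-token probabilities needs exponentially many queries on this class. Quasi-polynomial time is necessary for short prompts under the exponential time hypothesis. Once attention logits reach $\delta\log N$, power sampling is NP-hard and has no polynomial-size student unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## 1 Introduction

Sampling from a sharpened base model can recover much of the reasoning gain of RL post-training (Karan and Du, 2026). Tomihari and Sato (2026) identified a structure behind this observation. One distribution, $\pi_\alpha(y\mid x)\propto\pi(y\mid x)^\alpha$, is the sampling target, the optimum of KL-regularized RL with self-reward, and the teacher in a self-distillation procedure. They also showed that its next-token law differs from temperature scaling through the Rényi entropies of the suffix distributions.

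However, knowing that three methods share a target does not tell us whether any of them can reach it. The distillation guarantee of Tomihari and Sato assumes exact samples from $\pi_\alpha$ and a student class that contains $\pi_\alpha$. General samplers pay for the coverage of $\pi_\alpha$ by $\pi$, which can be exponentially poor in the completion length $T$. Two questions therefore remain. Can the suffix information be computed efficiently for a transformer? And does access to the weights, which training has and black-box sampling lacks, change what is possible?

In this study, we answer both questions positively for transformers with bounded logits, and we locate the logit scale at which tractability fails. The class includes any fixed pre-norm transformer with full causal attention and smooth activations. Its power distributions can be multimodal and can undergo phase transitions in $\alpha$.

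We make the following contributions, collected in Table 1.

- We show that every sampler restricted to next-token probabilities needs $e^{\Omega(T)}$ queries, already for one-layer bounded transformers (Proposition 1).
- We show that logarithmically many backward passes remove this barrier. This gives a sampler and a partition-function approximation for $\pi_\alpha$ and for the KL-regularized RL optimum (Theorem 1). It also gives a policy that is near-optimal for both the RL and the distillation objectives (Corollary 1).
- We show that the dependence on prompt length and the restriction on attention logits are both needed (Theorem 2).

**Table 1.** Cost of sampling $\pi_\alpha$ to constant total variation error. The exponent $\alpha>1$, the depth $L$, and the vocabulary are fixed. The prompt length is $n$, $N=n+T$, and $B$ is the bound in Definition 1.

| Access | Regime | Cost |
|---|---|---|
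| Next-token probabilities | $B=O(1)$, $T=n$ | $e^{\Omega(T)}$ |
| Weights | $B=O(1)$, $T=O(n)$ | $\mathrm{poly}(N)$ |
| Weights | $B=O(1)$, any $n$ | $\exp(\log^{\Theta(L)}N)$, lower bound under ETH |
| Weights | $B=o(\log N)$ | $\exp(N^{o(1)})$ |
| Weights | attention logits up to $\delta\log N$ | NP-hard |

## 2 Related work

**Power sampling and sharpening.** Karan and Du (2026) target $\pi_\alpha$ with Metropolis–Hastings. Azizi et al. (2026) use sequential Monte Carlo, and Ji et al. (2026) use rollouts. All three access the model through its token probabilities. Huang et al. (2025) analyze sharpening in terms of coverage. Foster et al. (2025) show that coverage lower-bounds the cost of alignment with a sampling oracle, and they avoid sequence-level coverage when the optimal regularized value function is linear. Rohatgi et al. (2025) sample efficiently when an approximate value function is supplied. Our assumptions concern only the given network, and the value function is computed.

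**Mean-field approximation.** Gibbs measures with low-complexity gradients are approximated by product measures and their mixtures (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019). We take from this work the idea of describing a configuration by its gradient. The associated algorithms estimate the log-partition function of $T$ variables to within $o(T)$ (Jain et al., 2018, 2019), which does not suffice for sampling. The closest sampling result is that of Koehler et al. (2022), who treat approximately low-rank Ising models by decomposing the spectrum of the interaction matrix. A transformer's log-likelihood is not quadratic, couples adjacent tokens strongly, and gives early tokens disproportionate influence. We handle these features with a multiscale argument that uses Markov chains in place of product measures.

**Bounded attention and gradients.** Hahn (2020) observed that one token has influence $O(1/N)$ through bounded soft attention. Norm bounds also govern generalization (Edelman et al., 2022) and the complexity of evaluating attention (Alman and Song, 2023). Grathwohl et al. (2021) use gradients to propose moves in discrete samplers. Lin et al. (2021) use $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ to limit autoregressive models, and our statement about students follows that pattern.

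## 3 Preliminaries

**Notation.** Fix a vocabulary $\mathcal V$ with $|\mathcal V|\ge2$, a prompt $x$ of length $n\ge1$, and a completion length $T\ge1$. Put
$$N=n+T,\qquad \mathcal I=\{n+1,\dots,N\},\qquad \lambda=1+\log(N/n),$$
so that $\sum_{i\in\mathcal I}1/i\le\lambda$. A completion is $y=(y_i)_{i\in\mathcal I}$, and we set $y_i=x_i$ for $i\le n$.

**Power distribution.** For $\alpha\ge1$, let
$$\pi_\alpha(y\mid x)=\pi(y\mid x)^\alpha/Z_\alpha,\qquad Z_\alpha=\sum_y\pi(y\mid x)^\alpha .$$
The objective $\mathbb E_q[r]-\beta\,\mathrm{KL}(q\|\pi)$ is maximized by $q\propto\pi e^{r/\beta}$. For $r=\log\pi$ and $\alpha=1+1/\beta$, the maximizer is $\pi_\alpha$ and the suboptimality of $q$ is $\beta\,\mathrm{KL}(q\|\pi_\alpha)$. Power self-distillation minimizes $\mathrm{KL}(\pi_\alpha\|q)$ (Tomihari and Sato, 2026).

**Transformers.** An $L$-layer transformer starts from $h_i^0=\mathrm{emb}_i(y_i)\in\mathbb R^d$. Each head of layer $\ell$ computes
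$$o_i=\frac{\sum_{j\le i}\exp\big(\mathrm{att}_{ij}(h_i^{\ell-1},h_j^{\ell-1})\big)\,\mathrm{val}_j(h_j^{\ell-1})}{\sum_{j\le i}\exp\big(\mathrm{att}_{ij}(h_i^{\ell-1},h_j^{\ell-1})\big)} .$$
The layer sets $h_i^\ell=F_i(h_i^{\ell-1},\mathbf o_i)$, where $\mathbf o_i$ concatenates the heads. The next-token law is $\pi(\cdot\mid y_{\le i})=\mathrm{softmax}(\mathrm{out}_i(h_i^L))$. All maps may depend on the layer, the head, and the positions.

**Definition 1 (Bounded transformer).** For $B\ge1$, a transformer is *$B$-bounded* if the following hold everywhere.

1. Every attention logit and every output logit has absolute value at most $B$.
2. The number of heads per layer and the Euclidean norms of the values are at most $e^B$.
3. The maps $\mathrm{att}_{ij}$, $\mathrm{val}_j$, $F_i$, and each coordinate of $\mathrm{out}_i$ are $C^3$. Their derivatives of orders $1,2,3$ have Euclidean operator norm at most $e^B$.

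A *$B$-bounded reward model* $r(x,y)$ is one output logit of such a transformer, read at a fixed end token in position $N+1$.

RMSNorm and LayerNorm with a positive stabilizer have bounded range and bounded derivatives, and rotary embeddings are isometries. Hence any fixed pre-norm transformer with a final normalization, full causal attention, and GELU or SwiGLU blocks is $B$-bounded, with $B$ independent of the sequence length.

In upper bounds we count real arithmetic operations, including $\exp$ and $\log$. We write $\mathrm{poly}$ for a fixed polynomial in $N$, $|\mathcal V|$, and the cost of evaluating the maps above and their Jacobians. The letter $C$ denotes a quantity of the form
$$(e^B\lambda)^{O(L)}\,e^{O(\alpha B)}\,\log^{O(1)}(2|\mathcal V|),\tag{1}$$
with absolute implied constants. It may change from line to line. It does not involve $d$, and it involves the lengths only through $N/n$.

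## 4 Power sampling from token probabilities requires exponentially many queries

We first ask whether boundedness helps existing samplers. A *query* submits any context of length less than $N$ and receives the exact next-token distribution.

**Proposition 1 (Black-box lower bound).** For every $\alpha>1$ there are $B,c>0$ such that the following holds for all large $T$, with $n=T$ and $\mathcal V=\{0,1\}$. For every randomized algorithm making at most $e^{cT}$ adaptive queries, there is a one-layer $B$-bounded transformer on which its output law $\widehat\pi$ satisfies
$$\mathrm{TV}(\pi_\alpha,\widehat\pi)\ge0.99,\qquad \mathrm{KL}(\pi_\alpha\|\widehat\pi)\ge cT .$$

The proof is in Appendix A.6. It adapts the hidden-response argument behind coverage lower bounds (Huang et al., 2025; Foster et al., 2025) to Definition 1.

**Implication.** The bound covers Best-of-$N$, Metropolis–Hastings, sequential Monte Carlo, and lookahead. It also covers any student whose only information about the base model comes from these queries. An efficient method has to use more than token probabilities.

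## 5 From backpropagation to power sampling

Section 5.1 gives the algorithm, and Section 5.2 states its guarantees. Section 5.3 presents the two estimates behind them.

### 5.1 Deriving the algorithm

**Running the transformer on weighted tokens.** Encode a completion as $e(y)\in\mathbb R^{\mathcal I\times\mathcal V^2}$, where $e(y)_i$ is the indicator vector of the pair $(y_{i-1},y_i)$. We extend the network to all $p\in\mathbb R^{\mathcal I\times\mathcal V^2}$, including vectors with negative entries.

Put $w_j(b)=\sum_ap_j(a,b)$ for $j\in\mathcal I$, and let $w_j$ be the indicator of $x_j$ for $j\le n$. Keep one hidden state for each position and token, starting from $h^0_{i,a}=\mathrm{emb}_i(a)$. Each head computes
$$(m_{i,a},z_{i,a})=\frac1i\sum_{j\le i}\sum_bw_j(b)\,e^{\mathrm{att}_{ij}(h^{\ell-1}_{i,a},\,h^{\ell-1}_{j,b})}\big(\mathrm{val}_j(h^{\ell-1}_{j,b}),\,1\big)\tag{2}$$
and returns $o_{i,a}=e^B\iota(e^Bz_{i,a})\,m_{i,a}$. Here $\iota$ is a fixed bounded $C^3$ function with bounded derivatives that equals $1/z$ on $[1,\infty)$. The layer sets $h^\ell_{i,a}=F_i(h^{\ell-1}_{i,a},\mathbf o_{i,a})$. Define
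$$\mathcal H(p)=\alpha\sum_{i\in\mathcal I}\sum_{a,b}p_i(a,b)\log\mathrm{softmax}\big(\mathrm{out}_{i-1}(h^L_{i-1,a})\big)_b,\qquad g=\nabla\mathcal H .\tag{3}$$

At $p=e(y)$ we have $z_{i,a}\ge e^{-B}$, so $h^\ell_{i,y_i}=h_i^\ell$ and $\mathcal H(e(y))=\alpha\log\pi(y\mid x)$. If there is a reward model, we extend it in the same way and add $r/\beta$ to $\mathcal H$. In both cases the target is
$$\mu(y)=e^{\mathcal H(e(y))}/Z .$$
Backpropagation computes $g(p)$ in time $\mathrm{poly}$.

**A gradient defines a Markov chain.** For $\theta\in\mathbb R^{\mathcal I\times\mathcal V^2}$, let
$$\nu_\theta(y)\propto\exp\sum_{i\in\mathcal I}\theta_i(y_{i-1},y_i),\qquad \bar p(\theta)=\mathbb E_{\nu_\theta}[e(Y)] .$$
The forward–backward algorithm samples $\nu_\theta$ and evaluates $\nu_\theta(y)$ and $\bar p(\theta)$.

When $\theta=g(p)$, the entry $\theta_i(a,b)$ has two terms. The first is $\alpha$ times the log-probability of $b$ after $a$. The second is the backpropagated effect of placing $b$ at position $i$ on everything that follows. This second term supplies the suffix information.

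**Sparse perturbations.** For a scale $u\ge1$, put $\Delta_j=\min\{1,\sqrt{u/j}\}$. An *atom* is generated as follows.

- Choose $j\in\mathcal I$ with probability $1/(\lambda j)$. With the remaining probability, the atom is $0$.
- Choose $c\in\mathcal V^2$ uniformly, and choose $z\in\mathbb Z$ with probability $2^{-|z|}/3$.
- The atom has the entry $\lambda j\,\mathrm{clip}_{[-3,3]}(z\Delta_j)$ at coordinate $(j,c)$ and is zero elsewhere.

Let $\mathsf W_{k,u}$ be the law of the average of $k$ independent atoms.

> **Algorithm 1 (Annealed gradient proposal).** The parameter is an integer $k$.
>
> 1. Set $R=\lceil\log_2N\rceil$ and $\theta^{(0)}=0$.
> 2. For $t=0,\dots,R-1$, put $u_t=k^22^{R-t}$, draw $W\sim\mathsf W_{k,u_t}$, and set $\theta^{(t+1)}=g\big(\bar p(\theta^{(t)})+W\big)$.
> 3. Return $\theta^{(R)}$ and a sample from $\nu_{\theta^{(R)}}$.

### 5.2 Sampling, RL, and distillation without coverage

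**Theorem 1 (Power sampling for bounded transformers).** Let $\pi$ be a $B$-bounded $L$-layer transformer, and let $\alpha\ge1$. There are $k\le\kappa$, both of the form (1), such that the following hold for every prompt.

1. Algorithm 1 uses $\lceil\log_2N\rceil$ gradients and time $\kappa\cdot\mathrm{poly}$. The law $\bar\nu$ of its sample satisfies
$$\mathrm{KL}(\pi_\alpha\|\bar\nu)\le\kappa\log N .$$
2. For every $\varepsilon\in(0,1/2)$, in time $(N/\varepsilon)^{O(\kappa)}\,\mathrm{poly}$ one can sample from a law within total variation $\varepsilon$ of $\pi_\alpha$. In the same time one can estimate $Z_\alpha$ within a factor $1\pm\varepsilon$ with probability at least $3/4$.

Both statements also hold for the target proportional to $\pi^\alpha e^{r/\beta}$, where $r$ is a $B$-bounded $L$-layer reward model and $\beta\ge1/N$.

The proof is in Appendix A.5. Fix $B$, $L$, $\alpha$, and $\mathcal V$. Then $\kappa=O(1)$ when $T=O(n)$, and $\kappa=\log^{O(L)}N$ in general. On the instances of Proposition 1, the forward KL divergence is $\Omega(T)$ after $e^{cT}$ queries and $O(\log T)$ after $O(\log T)$ gradients.

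With $\alpha=1$, the last statement gives the optimum of KL-regularized RL. It allows $\beta=1/N$, where rejection sampling from the base model can take exponential time.

Every prefix can be treated as a prompt, and the logarithm of its partition function is $1-\alpha$ times the Rényi entropy of its suffix distribution. Theorem 1 therefore computes the correction identified by Tomihari and Sato.

**Corollary 1 (One policy for both objectives).** For every $\varepsilon\in(0,1/2)$ there is an autoregressive policy $q$ whose next-token probabilities are computed by a deterministic program of size and running time $(N/\varepsilon)^{O(\kappa)}\,\mathrm{poly}$, and which satisfies
$$|\log q(y\mid x)-\log\pi_\alpha(y\mid x)|\le\varepsilon\qquad\text{for all }x\in\mathcal V^n\text{ and all }y .$$
Such a program can be constructed in the same time with probability at least $0.99$. Its distillation objective is at most $\varepsilon$, and its self-reward RL suboptimality is at most $\beta\varepsilon$.

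The proof is in Appendix A.5.

### 5.3 Why logarithmically many gradients suffice

Call $\theta$ *admissible* if $|\theta_i(a,b)-\theta_i(a',b)|\le4\alpha B$ for all $i,a,a',b$. All iterates of Algorithm 1 are admissible (Lemma 1). For such arrays, write
$$\|\theta\|^2=\sum_{i\in\mathcal I}\max_c|\theta_i(c)|^2 .$$

**(i) Knowing the gradient is enough to predict the completion.** The first estimate applies to every admissible $\theta$, whether or not it is near a fixed point of the iteration.

**Proposition 2 (Gradient agreement controls KL).** For every admissible $\theta$ and every distribution $\rho$ on completions,
$$\mathrm{KL}(\rho\|\nu_\theta)\le C\Big(\mathrm{KL}(\rho\|\mu)+\mathbb E_\rho\|g(e(Y))-\theta\|^2+1\Big).$$

**(ii) A short hint improves the gradient.** Suppose a helper sees $Y$ and chooses the perturbation. The helper can reduce the gradient error while staying close to the distribution that the algorithm uses.

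**Proposition 3 (One refinement step).** Let $\theta$ be admissible, let $Y\sim\rho$, and put $I=\mathrm{KL}(\rho\|\nu_\theta)$. For all $k,u\ge1$ there is a random $W$, jointly distributed with $Y$, such that
$$\mathbb E\big\|g(e(Y))-g(\bar p(\theta)+W)\big\|^2\le C\Big(\frac{I+u}{k}+k\log N\Big),\tag{4}$$
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W\mid Y)\,\|\,\mathsf W_{k,u}\big)\le Ck\Big(1+\frac Iu\Big).\tag{5}$$

The proofs are in Appendices A.3 and A.4. For $k$ of the form (1), the two propositions show that each round halves the squared gradient error, down to a floor of order $k^2\log N$. The hints over all rounds carry only $C\log N$ nats. Algorithm 1 guesses them at random, and this information bounds the resulting loss in KL divergence. The iteration itself does not have to converge, which is why multiple modes and phase transitions cause no difficulty.

## 6 Sharp attention and short prompts limit tractability

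This section shows that two restrictions in Theorem 1 come from the problem itself. A *sampler* receives the model and the prompt, and has total variation error at most $1/4$. Time is measured on a randomized Turing machine.

**Theorem 2 (Limits of tractability).** Fix $\alpha>1$ and $\mathcal V=\{0,1\}$.

1. For every $\delta>0$ there is an explicit family of one-layer transformers with $n=T$ and polynomial width, whose attention logits lie in $[0,\delta\log N]$ and whose other bounds in Definition 1 are constant, with the following properties. A polynomial-time sampler implies $\mathrm{NP}\subseteq\mathrm{BPP}$. Polynomial-size sampling circuits, even if built separately for each model, imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.
2. There is a constant $B$ such that, for every $L\ge11$, no sampler for $B$-bounded $L$-layer transformers runs in time $\exp\big(o(\log^{(L-1)/9}N)\big)$ unless the randomized exponential time hypothesis (ETH) fails. The hard instances have polylogarithmic width and prompt length.

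The proof is in Appendix A.6. Part 1 allows unlimited offline training. Thus, with sharp attention, the realizability assumption of power self-distillation can fail for every efficient student class. Together with Theorem 1, it places the transition from time $\exp(N^{o(1)})$ to NP-hardness at logits of order $\log N$.

## 7 Conclusion

For transformers with bounded logits, the shared target of power sampling, self-reward RL, and self-distillation can be reached without coverage. The required suffix information takes exponentially many token-probability queries to obtain, but it can be computed from the weights in polynomial or quasi-polynomial time. With logarithmic attention logits, neither inference-time sampling nor distillation is efficient in general, under standard complexity assumptions.

**Limitations.** The results are asymptotic in the sequence length. For the worst-case norms of deployed models, $\kappa$ is far too large to give a useful numerical guarantee, and we report no experiments. Definition 1 excludes ReLU, hard expert routing, and sliding-window masks. The student in Corollary 1 is a general program, and we do not show that ordinary fine-tuning finds it. We also do not address when $\pi_\alpha$ improves a true reward.

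## References

- J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
- T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.*, 2019.
- S. Azizi, E. Baghaei Potraghloo, M. Ahmadi, S. Kundu, and M. Pedram. Power-SMC: Low-latency sequence-level power sampling for training-free LLM reasoning. arXiv:2602.10273, 2026.
- S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.*, 2016.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- B. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022.
- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA*, 2018.
- D. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.
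- N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Displacement convexity of entropy and related inequalities on graphs. *Probab. Theory Relat. Fields*, 2014.
- W. Grathwohl, K. Swersky, M. Hashemi, D. Duvenaud, and C. Maddison. Oops I took a gradient: Scalable sampling for discrete distributions. ICML, 2021.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.
- A. Huang et al. Self-improvement in language models: The sharpening mechanism. ICLR, 2025.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- V. Jain, F. Koehler, and E. Mossel. The mean-field approximation: Information inequalities, algorithms, and complexity. COLT, 2018.
- V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. STOC, 2019.
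- X. Ji, R. Tutunov, M. Zimmer, and H. Bou Ammar. Scalable power sampling. arXiv:2601.21590, 2026.
- A. Karan and Y. Du. Reasoning with sampling: Your base model is smarter than you think. ICLR, 2026.
- F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. COLT, 2022.
- C.-C. Lin, A. Jaech, X. Li, M. Gormley, and J. Eisner. Limitations of autoregressive models and their alternatives. NAACL, 2021.
- K. Marton. A measure concentration inequality for contracting Markov chains. *GAFA*, 1996.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- A. Tomihari and I. Sato. Power distribution bridges sampling, self-reward RL, and self-distillation. arXiv:2605.04542, 2026.

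## A Proofs and background

For $v\in\mathbb R^{\mathcal I\times\mathcal V^2}$, define
$$\|v\|_*=\sum_{j\in\mathcal I}\frac{\|v_j\|_1}{j},\qquad \|v\|_\circ=\sum_{j\in\mathcal I}\frac{\|v_j\|_1}{\sqrt j},\qquad M_i(v)=\sum_{j\in\mathcal I}\frac{\|v_j\|_1}{\max\{i,j\}} .$$
Since $\sum_i\max\{i,j\}^{-2}\le2/j$, Minkowski's inequality gives
$$\sum_iM_i(v)^2\le2\|v\|_\circ^2 .\tag{6}$$

Let $\mathcal D=\{p:\|p\|_*\le6\lambda\}$. Every convex combination of vectors $e(y)$ has $\|\cdot\|_*\le\lambda$. Every atom, and hence every perturbation, has $\|\cdot\|_*\le3\lambda$.

### A.1 Derivatives of a bounded transformer

For a nonempty multiset $J$ of positions, put $\omega(J)=\min J/\prod_{j\in J}j$. Write $+$ for multiset union. Let $\partial_J$ denote any partial derivative in coordinates of $p$ whose positions form $J$.

**Lemma 1.** The gradient $g(p)$ is admissible for every $p$. There is $K\ge1$ of the form (1) such that $|\partial_J\mathcal H|\le K\omega(J)$ on $\mathcal D$ whenever $1\le|J|\le3$.

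*Proof.* Let $f_{i,a,b}$ be the factor multiplying $p_i(a,b)$ in (3), including $\alpha$. The hidden states and the reward depend on $p_i$ only through $w_i$. Hence $g(p)_i(a,b)-f_{i,a,b}$ does not depend on $a$. Changing $a$ changes each output logit, and their log-sum-exp, by at most $2B$. This proves admissibility.

The weights satisfy
$$\omega(J+i)\,\omega(J'+i)\le\omega(J+J'+i),\qquad \omega(J+j)\le\frac{\omega(J)}j\quad(J\ne\emptyset).\tag{7}$$
For the first inequality, note that one of the two minima on the left is the overall minimum and the other is at most $i$. Also, $\omega(\{i,j\})=1/i$ for $j\le i$.

Let $\psi_{ij}=e^{\mathrm{att}_{ij}}(\mathrm{val}_j,1)$, concatenated over the heads. Its derivatives of orders $0$ to $3$ are at most $e^{O(B)}$. On $\mathcal D$ we have $\frac1i\sum_{j\le i}\|w_j\|_1=O(\lambda)$, so the quantities in (2) have norm at most $\lambda e^{O(B)}$. Thus some $\Lambda=(e^B\lambda)^{O(1)}$ bounds these derivatives of $\psi_{ij}$, and also the derivatives of orders $1$ to $3$ of the map $(h^{\ell-1},m,z)\mapsto h^\ell$ on the relevant range.

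We prove by induction that
$$\|\partial_Jh^\ell_{i,a}\|_2\le A_\ell^{|J|}\,\omega(J+i)\qquad(1\le|J|\le3),\tag{8}$$
starting with $A_0=1$. Put $A=A_{\ell-1}$. For $0\le|J|\le3$, the chain rule and (7) give
$$\frac1i\big\|\partial_J\psi_{ij}(h^{\ell-1}_{i,a},h^{\ell-1}_{j,b})\big\|_2\le O(\Lambda)A^{|J|}\max_{J_1+J_2=J}\frac{\omega(J_1+i)\,\omega(J_2+j)}{i}\le O(\Lambda)A^{|J|}\omega(J+i+j).$$
The last step writes $1/i=\omega(\{i,j\})$ and applies (7), first at $i$ and then at $j$.

Now differentiate (2). After removing the factor $O(\Lambda)A^{|J|}$, the terms are bounded as follows.

- Terms with $j\in\mathcal I$ in which $w_j$ is not differentiated sum to at most $\sum_j\|w_j\|_1\omega(J+i+j)\le6\lambda\,\omega(J+i)$.
- Since $w_j$ is linear in $p$, at most three nonzero terms differentiate it. Each has $j\in J$ and is at most $\omega(J+i)$.
- For $j\le n$, the state $h_{j,b}$ is constant, so only $J_2=\emptyset$ occurs. There are at most $i$ such terms, each at most $\omega(J+i)/i$.
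- The end token of a reward model contributes one further term, which is at most $\omega(J+i)$.

Hence $\|\partial_J(m_{i,a},z_{i,a})\|_2\le O(\Lambda\lambda)A^{|J|}\omega(J+i)$. Another application of the chain rule and (7) gives (8) with $A_\ell=O(\Lambda^2\lambda)A_{\ell-1}$. Therefore $A_L=(e^B\lambda)^{O(L)}$.

The first three derivatives of log-sum-exp are joint cumulants, so they are bounded by an absolute constant with respect to $\ell_\infty$. Moreover, $|f_{i,a,b}|\le\alpha(2B+\log|\mathcal V|)$ and $\omega(J+(i-1))\le2\omega(J+i)$. It follows that $|\partial_Jf_{i,a,b}|\le C\omega(J+i)$ for $0\le|J|\le3$. The product rule gives
$$\Big|\partial_J\sum_{i,a,b}p_i(a,b)f_{i,a,b}\Big|\le C\Big(\sum_i\|p_i\|_1\,\omega(J+i)+3\omega(J)\Big)\le9\lambda C\,\omega(J).$$
A reward term contributes at most $C\beta^{-1}\omega(J+(N+1))\le C\omega(J)$, because $\beta\ge1/N$. ∎

By Lemma 1 and (7), on $\mathcal D$ we have
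$$|\nabla^2\mathcal H[v,v]|\le K\|v\|_\circ^2,\qquad|\nabla g_{i,c}[v]|\le KM_i(v),\qquad|\nabla^2g_{i,c}[v,v]|\le KM_i(v)\|v\|_* ,\tag{9}$$
where $g_{i,c}$ is the coordinate of $g$ at position $i$ and pair $c$.

### A.2 Moving a distribution toward a Markov chain

Put $\gamma=e^{-8\alpha B}$. The transition kernels of $\nu_\theta$ have the form $P_i(a,b)\propto e^{\theta_i(a,b)}\varphi_i(b)$, where $\varphi_i>0$ is the backward message. For admissible $\theta$, this gives
$$P_i(a',b)\ge\gamma P_i(a,b)\qquad\text{for all }a,a',b.\tag{10}$$

The next lemma is a partial version of the sequential coupling of Marton (1996), in the spirit of the interpolations of Gozlan et al. (2014). The gain in entropy is linear in $\eta$, while the squared displacement is quadratic in $\eta$ up to an additive constant.

**Lemma 2.** Let $\theta$ be admissible, $Y\sim\rho$, $I=\mathrm{KL}(\rho\|\nu_\theta)$, and $\eta\in(0,1]$. There is a completion $Y'$, coupled with $Y$, such that the following hold with $\delta_i=\|e(Y')_i-e(Y)_i\|_1$.

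- (a) $\mathrm{KL}(\mathrm{law}(Y')\|\nu_\theta)\le(1-\eta)I$.
- (b) $\mathbb E\sum_i\big(\mathbb E[\delta_i\mid Y]\big)^2\le32\gamma^{-2}\eta^2I$.
- (c) $\mathbb E\|e(Y')-e(Y)\|_\circ^2\le16\lambda\gamma^{-2}(4\eta^2I+1)$.
- (d) Given $Y$, the sequence $Y'$ is a Markov chain, and any two rows of each of its kernels are within total variation $1-\gamma$.

*Proof.* Write $\rho_i=\rho(\cdot\mid Y_{<i})$, $\nu_i=P_i(Y_{i-1},\cdot)$, and $a_i=\big(1-\nu_i(Y_i)/\rho_i(Y_i)\big)_+$.

Given $Y$, draw independent tokens $\widetilde Y_i$ as follows. With probability $1-\eta a_i$, set $\widetilde Y_i=Y_i$. Otherwise, draw $\widetilde Y_i$ from the normalization of $(\nu_i-\rho_i)_+$.

Start from $Y'_n=Y_n$. If $Y'_{i-1}=Y_{i-1}$, set $Y'_i=\widetilde Y_i$. If not, set $Y'_i=\widetilde Y_i$ with probability $\gamma$, and otherwise draw $Y'_i$ from
$$Q_i=\frac{P_i(Y'_{i-1},\cdot)-\gamma\nu_i}{1-\gamma},$$
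which is a distribution by (10). Given $Y$, every row of the resulting kernel dominates $\gamma\,\mathrm{law}(\widetilde Y_i\mid Y)$. This proves (d).

The prefix $Y'_{<i}$ depends only on $Y_{<i}$ and independent randomness. Given $(Y_{<i},Y'_{<i})$, the token $Y_i$ therefore has law $\rho_i$, and $\widetilde Y_i$ has law
$$\widetilde\rho_i=\rho_i-\eta(\rho_i-\nu_i)_++\eta(\nu_i-\rho_i)_+=(1-\eta)\rho_i+\eta\nu_i .$$
The conditional law of $Y'_i$ is either $\widetilde\rho_i$ or $\gamma\widetilde\rho_i+(1-\gamma)Q_i$. In these two cases, $P_i(Y'_{i-1},\cdot)$ equals $\nu_i$ or $\gamma\nu_i+(1-\gamma)Q_i$, respectively. By joint convexity, the divergence between the two is at most $(1-\eta)\mathrm{KL}(\rho_i\|\nu_i)$. Averaging over $Y_{<i}$ given $Y'_{<i}$ can only decrease it, so the chain rule proves (a).

Apply the inequality $-\log t+t-1\ge\frac12(1-t)_+^2$ to $t=\nu_i(Y_i)/\rho_i(Y_i)$, whose conditional mean is at most $1$. Summing over $i$ gives
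$$\mathbb E\sum_ia_i^2\le2I .\tag{11}$$

Let $D_i=\mathbf 1\{Y'_i\ne Y_i\}$ and $\zeta_i=D_i-\mathbb E[D_i\mid Y,Y'_{<i}]$. The construction gives $D_i\le(1-\gamma)D_{i-1}+\eta a_i+\zeta_i$, and hence
$$D_i\le\sum_{n<j\le i}(1-\gamma)^{i-j}(\eta a_j+\zeta_j).\tag{12}$$
By Young's convolution inequality, $(\mathbb E[D_i\mid Y])_i$ has Euclidean norm at most $\eta\|a\|_2/\gamma$. Since $\delta_i\le2(D_{i-1}+D_i)$, (11) gives (b).

Finally, put $c_j=\sum_{i\ge j}(1-\gamma)^{i-j}/\sqrt i\le1/(\gamma\sqrt j)$. By (12),
$$0\le\|e(Y')-e(Y)\|_\circ\le4\sum_i\frac{D_i}{\sqrt i}\le4\sum_jc_j(\eta a_j+\zeta_j).$$
We have $\sum_jc_j^2\le\lambda/\gamma^2$, and the $\zeta_j$ are martingale differences with variance at most $1/4$. Cauchy–Schwarz and (11) give (c). ∎

### A.3 Proof of Proposition 2

Put
$$I=\mathrm{KL}(\rho\|\nu_\theta),\qquad\mathcal E=\mathbb E_\rho\|g(e(Y))-\theta\|^2,\qquad U(y)=\mathcal H(e(y))-\langle\theta,e(y)\rangle .$$
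Then $\log(\mu/\nu_\theta)-U$ is constant. Take $Y'$ from Lemma 2, and call its law $\rho'$. By (a),
$$\mathrm{KL}(\rho\|\mu)\ge\mathrm{KL}(\rho\|\mu)-\mathrm{KL}(\rho'\|\mu)\ge\eta I-\mathbb E|U(Y')-U(Y)| .$$
The segment from $e(Y)$ to $e(Y')$ lies in $\mathcal D$. Taylor's theorem and (9) give
$$|U(Y')-U(Y)|\le\sum_i\|g(e(Y))_i-\theta_i\|_\infty\,\delta_i+\frac K2\|e(Y')-e(Y)\|_\circ^2 .$$
Condition on $Y$ in the first sum, and use Cauchy–Schwarz and (b). Its mean is at most
$$\sqrt{32\gamma^{-2}\eta^2I\,\mathcal E}\le\mathcal E+8\gamma^{-2}\eta^2I .$$
Use (c) for the second term. With $A=40K\lambda\gamma^{-2}$, we obtain
$$\eta I\le\mathrm{KL}(\rho\|\mu)+\mathcal E+A(\eta^2I+1).$$
Choosing $\eta=1/(2A)$ yields $I\le4A\big(\mathrm{KL}(\rho\|\mu)+\mathcal E+A\big)$. ∎

### A.4 Background and proof of Proposition 3

We use the 2-smoothness of $\ell_q$ (Pinelis, 1994). For $q\ge2$ and martingale differences $X_s\in\mathbb R^m$,
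$$\mathbb E\Big\|\sum_sX_s\Big\|_q^2\le(q-1)\sum_s\mathbb E\|X_s\|_q^2 .$$
For $m\ge4$, taking $q=2\log m$ gives
$$\mathbb E\Big\|\sum_sX_s\Big\|_\infty^2\le2e\log m\sum_s\mathbb E\|X_s\|_\infty^2 .\tag{13}$$

**Lemma 3.** Consider a finite martingale from a fixed point $p$ to a random point $p'$. Suppose its increments satisfy $\sum_s\|v^{(s)}\|_*^2\le b$ almost surely. Let $\mathcal W$ be a fixed finite set such that the martingale, shifted by any $w\in\mathcal W$, stays in $\mathcal D$. Then
$$\mathbb E\max_{w\in\mathcal W}\|g(p'+w)-g(p+w)\|^2\le O(K^2)\big(\log(|\mathcal W||\mathcal V|^2)+b\big)\sum_s\mathbb E\|v^{(s)}\|_\circ^2 .$$

*Proof.* Fix $i$, and expand $g_{i,c}(\cdot+w)$ to first order along each increment. The linear terms are martingale differences indexed by $(w,c)$. By (9), they have sup norm at most $KM_i(v^{(s)})$, and we apply (13) to them.

The remainders sum to at most $\frac K2\sum_sM_i(v^{(s)})\|v^{(s)}\|_*$ in absolute value. By Cauchy–Schwarz, the square of this is at most $K^2b\sum_sM_i(v^{(s)})^2$. Sum both bounds over $i$ and use (6). ∎

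**Lemma 4.** Let $Y'$ be a Markov chain started at $x_n$, and suppose any two rows of each kernel are within total variation $1-\gamma$. For every fixed finite $\mathcal W\subseteq\{w:\|w\|_*\le3\lambda\}$,
$$\mathbb E\max_{w\in\mathcal W}\big\|g(e(Y')+w)-g(\mathbb E[e(Y')]+w)\big\|^2\le C\log(2|\mathcal W|).$$

*Proof.* Use the Doob martingale $\mathbb E[e(Y')\mid Y'_{\le s}]$. Its increment $v^{(s)}$ vanishes at positions $j<s$. At position $s$, its $\ell_1$ norm is at most $2$. At a position $j>s$, contraction bounds it by $2(1-\gamma)^{j-s-1}$. Hence
$$\|v^{(s)}\|_\circ\le\frac4{\gamma\sqrt s},\qquad\|v^{(s)}\|_*\le\frac4{\gamma s}.$$
Apply Lemma 3 with $b=16/\gamma^2$. ∎

*Proof of Proposition 3.* Take $Y'$ from Lemma 2 with $\eta=1$, so that $Y'\sim\nu_\theta$. Define
$$\xi=e(Y)-\mathbb E[e(Y')\mid Y].$$
This is a function of $Y$. It satisfies $\|\xi_j\|_1\le2$ and, by (b),
$$\mathbb E\sum_j\|\xi_j\|_1^2\le32\gamma^{-2}I .\tag{14}$$

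We sparsify $\xi$ by Maurey's method (Pisier, 1981). Given $Y$, and independently of $Y'$, draw $k$ independent labels $(j,c,z)$ as follows.

- Draw $j$, or the zero atom, as in Section 5.1.
- Draw $c$ with probability $|\xi_j(c)|/\|\xi_j\|_1$. If $\xi_j=0$, draw it uniformly.
- Round $\mathrm{sign}(\xi_j(c))\,\|\xi_j\|_1/\Delta_j$ without bias to an adjacent integer $z$.

Let $X_1,\dots,X_k$ be the corresponding atoms, and let $W$ be their average. Since $|z|\Delta_j\le\|\xi_j\|_1+\Delta_j\le3$, the clipping is inactive. Therefore
$$\mathbb E[X_s\mid Y]=\xi,\qquad\mathbb E\|X_s\|_\circ^2\le\lambda\,\mathbb E\sum_j(\|\xi_j\|_1+\Delta_j)^2\le C(I+u),\tag{15}$$
where we used (14) and $\sum_j\Delta_j^2\le\lambda u$.

**The information bound.** The position has the same law as in the algorithm. Thus the conditional divergence of one label from the algorithm's label is at most $\log(3|\mathcal V|^2)+\mathbb E[\,|z|\mid Y]$, where $z=0$ for the zero atom. Also,
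$$|z|\le3+\sqrt{j/u}\,\|\xi_j\|_1\le4+j\|\xi_j\|_1^2/u .$$
Average over $j$, use (14), and sum over the $k$ labels. Data processing gives (5).

**The approximation bound.** We compare $g$ at four points:
$$e(Y),\qquad\mathbb E[e(Y')\mid Y]+W,\qquad e(Y')+W,\qquad\bar p(\theta)+W .$$

Given $Y$, the first two points are joined by the martingale with increments $(X_s-\xi)/k$. Each increment has $\|\cdot\|_*\le5\lambda/k$, so the martingale stays in $\mathcal D$. Apply Lemma 3 with $\mathcal W=\{0\}$ and $b=25\lambda^2$. By (15) and $\mathbb E\|X_s-\xi\|_\circ^2\le4\,\mathbb E\|X_s\|_\circ^2$, the mean squared difference is at most $C(I+u)/k$.

For the second and third points, condition on $(Y,W)$. The conditional law of $Y'$ is the chain in Lemma 2(d). Lemma 4 with $\mathcal W=\{W\}$ gives the bound $C$.

For the third and fourth points, use the unconditional law $Y'\sim\nu_\theta$, and let $\mathcal W$ be the whole support of $\mathsf W_{k,u}$. The maximum over $\mathcal W$ in Lemma 4 accounts for the dependence between $W$ and $Y'$. Since $\Delta_j\ge N^{-1/2}$, an atom takes at most $9N^{3/2}|\mathcal V|^2$ values. The resulting bound is $Ck\log N$.

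The triangle inequality now gives (4). ∎

### A.5 Proofs of Theorem 1 and Corollary 1

Choose $C_1\ge K$ of the form (1) that is valid in Propositions 2 and 3. Set
$$k=\lceil8C_1^2\rceil,\qquad\kappa=21C_1k^2 .$$
Let $\mathsf A_t$ be the law of $\theta^{(t)}$ in Algorithm 1. It has finite support. Write $\mathsf A=\mathsf A_R$, and let $\mathsf Q(y,\theta)=\mathsf A(\theta)\nu_\theta(y)$ be the joint law of the output.

**Lemma 5.** For every distribution $\rho$ on completions, there is a law $\Gamma$ of a pair $(Y,\Theta)$ with $Y\sim\rho$ such that
$$\max\big\{\mathrm{KL}(\Gamma\|\rho\otimes\mathsf A),\ \mathrm{KL}(\Gamma\|\mathsf Q)\big\}\le\kappa\big(\mathrm{KL}(\rho\|\mu)+\log N\big).$$

*Proof.* Draw $Y\sim\rho$ and set $\Theta_0=0$. Given $\Theta_t=\theta$, apply Proposition 3 to $\mathrm{law}(Y\mid\Theta_t=\theta)$ at scale $u_t$, and set $\Theta_{t+1}=g(\bar p(\theta)+W)$. Each $\Theta_t$ is admissible. Define
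$$\mathcal E_t=\mathbb E\|g(e(Y))-\Theta_t\|^2,\qquad\mathcal K_t=\mathrm{KL}\big(\mathrm{law}(Y,\Theta_t)\|\mu\otimes\mathsf A_t\big),\qquad I_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid\Theta_t)\|\nu_{\Theta_t}\big).$$
The chain rule gives $\mathbb E\,\mathrm{KL}(\mathrm{law}(Y\mid\Theta_t)\|\mu)\le\mathcal K_t$. Propositions 2 and 3, with the chain rule and data processing, therefore give
$$I_t\le C_1(\mathcal K_t+\mathcal E_t+1),\qquad\mathcal E_{t+1}\le C_1\Big(\frac{I_t+u_t}k+kR\Big),\qquad\mathcal K_{t+1}\le\mathcal K_t+C_1k\Big(1+\frac{I_t}{u_t}\Big).$$

Put $S=2\,\mathrm{KL}(\rho\|\mu)+k^2R$ and $u_R=k^2$. We claim that for all $t\le R$,
$$\mathcal K_t\le S,\qquad\mathcal E_t\le S+u_t .$$
At $t=0$, we have $\mathcal K_0=\mathrm{KL}(\rho\|\mu)$ and $\mathcal E_0\le K^2T\le u_0$.

Suppose the claim holds up to time $t<R$. Then $I_s\le3C_1(S+u_s)$ for $s\le t$. Since $k\ge8C_1^2$,
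$$\mathcal E_{t+1}\le\frac{4C_1^2}k(S+u_t)+\frac S2\le S+u_{t+1}.$$
Since $\sum_{s<R}1/u_s\le k^{-2}$,
$$\mathcal K_{t+1}\le\mathrm{KL}(\rho\|\mu)+4C_1^2kR+\frac{3C_1^2}kS\le\frac S2+\frac S2 .$$
This proves the claim.

Let $\Gamma=\mathrm{law}(Y,\Theta_R)$. Then $\mathrm{KL}(\Gamma\|\rho\otimes\mathsf A)=\mathcal K_R-\mathrm{KL}(\rho\|\mu)\le S$, and
$$\mathrm{KL}(\Gamma\|\mathsf Q)=\mathrm{KL}(\mathrm{law}(\Theta_R)\|\mathsf A)+I_R\le S+3C_1(S+k^2)\le7C_1S .$$
Finally, $R\le3\log N$ gives $S\le3k^2(\mathrm{KL}(\rho\|\mu)+\log N)$. ∎

We also use the following consequence of data processing, valid for any two laws $P,Q$ and any event $E$:
$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2 .\tag{16}$$

*Proof of Theorem 1.* For part 1, take $\rho=\mu$ in Lemma 5 and marginalize to $Y$.

For part 2, we first show that most completions are covered by a noticeable fraction of runs. Put $M=5(N/\varepsilon)^{2\kappa}$, and define
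$$\mathcal G=\{(y,\theta):\nu_\theta(y)\ge\mu(y)/M\},\qquad E=\big\{y:\mathsf A\{\theta:(y,\theta)\in\mathcal G\}<1/M\big\}.$$
Suppose $\mu(E)>\varepsilon$, and apply Lemma 5 to $\rho=\mu(\cdot\mid E)$. Both divergences are at most $\kappa\log(N/\varepsilon)$. On the other hand,
$$(\rho\otimes\mathsf A)(\mathcal G)\le1/M,\qquad\mathsf Q(\mathcal G^c)\le1/M .$$
Apply (16) to each of these and add. This gives $\log M\le2\kappa\log(N/\varepsilon)+\log4$, a contradiction. Hence $\mu(E)\le\varepsilon$.

Run Algorithm 1 independently $m=\lceil M\log(1/\varepsilon)\rceil$ times. Let $\widehat\nu$ be the uniform mixture of the resulting chains. For each $y\notin E$, some run has $(y,\theta)\in\mathcal G$ with probability at least $1-\varepsilon$. Therefore the random set
$$\mathcal B=\{y:\mu(y)>mM\,\widehat\nu(y)\}$$
satisfies $\mathbb E\,\mu(\mathcal B)\le2\varepsilon$.

We finish with a truncation argument for importance sampling, as in Chatterjee and Diaconis (2018). Draw $\lceil mM/\varepsilon^2\rceil$ samples from $\widehat\nu$. Give each the computable weight $e^{\mathcal H(e(y))}/\widehat\nu(y)$, and let $\widehat Z$ be the mean weight. The ratio $\mu/\widehat\nu$, restricted to $\mathcal B^c$, has second moment at most $mM$ under $\widehat\nu$. Its restriction to $\mathcal B$ has mean $\mu(\mathcal B)$. Thus
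$$\mathbb E|\widehat Z/Z-1|\le\varepsilon+2\,\mathbb E\,\mu(\mathcal B)\le5\varepsilon .$$
By Markov's inequality, $\widehat Z$ has relative error at most $20\varepsilon$ with probability at least $3/4$.

Return one sample with probability proportional to its weight. For a set $A$ of completions, let $\widehat Z_A$ be the contribution to $\widehat Z$ of the samples in $A$. Then $\mathbb E\widehat Z_A=Z\mu(A)$, so
$$|\mathbb P(\text{output}\in A)-\mu(A)|=\Big|\mathbb E\Big[\frac{\widehat Z_A}{\widehat Z}\Big(1-\frac{\widehat Z}Z\Big)\Big]\Big|\le5\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/20$ proves part 2. Every step was proved for $\mu$, so the case of a reward model is included. ∎

*Proof of Corollary 1.* For a context $y_{\le i}$ with $n<i\le N$, let
$$Z(y_{\le i})=\sum_{y_{>i}}\pi(y_{>i}\mid y_{\le i})^\alpha ,$$
which equals $1$ when $i=N$. Theorem 1 applies with this context as the prompt, and $\lambda$ only decreases.

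There are at most $N|\mathcal V|^N$ contexts. Take the median of $O(N\log|\mathcal V|)$ estimates, and use the same random seed for every context. By a union bound, with probability at least $0.99$ all the estimates $\widehat Z(y_{\le i})$ are within a factor $e^{\pm\varepsilon/(2T)}$ of the truth. Store the seed and define
$$q(a\mid y_{<i})\propto\pi(a\mid y_{<i})^\alpha\,\widehat Z(y_{<i},a).$$
With $Z$ in place of $\widehat Z$, this is the conditional law of $\pi_\alpha$. Each conditional is therefore accurate within a factor $e^{\pm\varepsilon/T}$. Multiplying over the $T$ positions proves the pointwise bound, which bounds both KL divergences by $\varepsilon$. ∎

### A.6 Proofs of Proposition 1 and Theorem 2

**A common output layer.** Let $\sigma$ be the logistic function, and put $\phi(z)=\log(\sigma(z)^\alpha+\sigma(-z)^\alpha)$. For $\alpha>1$, we have $\phi'(z)>0$ on $z>0$. Put $c_1=\phi(2)-\phi(1)>0$. There is a bounded smooth function $\varsigma$ with bounded derivatives such that
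$$\phi(\varsigma(o))=\phi(1)+c_1o\qquad\text{for }o\in[0,1].$$

Call the first $T_0$ generated tokens the *witness*, and generate them with zero logits. At positions $n+T_0\le i<N$, use the output logits $(\varsigma(o_i),0)$, where $o_i\in[0,1]$ depends only on the prompt and the witness. Summing over the later tokens shows that
$$\pi_\alpha(\text{witness})\propto\exp\Big(c_1\sum_{i=n+T_0}^{N-1}o_i\Big).\tag{17}$$

Below, each value map needs to be specified only on the interval $[0,1]$ of one coordinate. We extend it by a fixed bounded smooth function with bounded derivatives.

*Proof of Proposition 1.* Let $T_0=\lfloor T\min\{1/2,c_1/4\}\rfloor$, and choose a hidden string $\zeta\in\{0,1\}^{T_0}$. The embedding and the value at the $j$th witness position equal $1$ if the token is $\zeta_j$, and $0$ otherwise. All other values are $0$, and attention is uniform.

For $i\ge n+T_0$, the map $F_i$ multiplies the attention output by $i/T_0=O_\alpha(1)$. This gives the fraction $a$ of witness tokens that agree with $\zeta$. It then returns $o_i=\chi(a)$, where $\chi:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[1,\infty)$. The model is $O_\alpha(1)$-bounded. By (17),
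$$\pi_\alpha(a\le3/4)\le2^{T_0}e^{-c_1T/2}\le e^{-c_1T/4}.$$

Draw $\zeta$ uniformly, and run a $Q$-query algorithm against the model with $\chi\equiv0$. Its queries and output are independent of $\zeta$. By Hoeffding's inequality, each one that contains a full witness has $a>3/4$ with probability at most $e^{-T_0/8}$. Until this happens, the two models give the same answers. Hence, for some $\zeta$,
$$\widehat\pi(a>3/4)\le(Q+1)e^{-T_0/8}.$$
For $Q\le e^{cT}$ with $c$ small enough, the two displays give the total variation bound, and (16) gives the KL bound. ∎

*Proof of Theorem 2.* We reduce from Max-Cut. Let $G$ be the adjacency matrix of a graph on $m\ge2$ vertices, and let $\mathrm{OPT}$ be its maximum cut size. Computing $\mathrm{OPT}$ is NP-hard. Under randomized ETH it has no $2^{o(m)}$-time algorithm, by the sparsification lemma (Impagliazzo et al., 2001) and the standard linear-size reduction through NAE-3SAT.

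Mark $b=m^2+m$ disjoint blocks of $\tau$ positions each. The first $m^2$ blocks lie in the prompt, and block $(u,v)$ is filled with $G_{uv}$. The other $m$ blocks form the witness, so $T_0=m\tau$. Let $s\in[0,1]^b$ be the vector of block means.

At a marked position, the value is the token times the basis vector of its block. At other positions it is zero. The attention logit is $\log w$ on marked keys and $0$ on the others. For $i\ge n+T_0$, the attention output is
$$\frac{w\tau}{i+(w-1)b\tau}\,s .\tag{18}$$

Define
$$\Phi(o)=\frac1{m^2}\sum_{u,v}\sin(o_{uv})\sin(o_u)\big(\sin(1/b)-\sin(o_v)\big).$$
This is an average of functions of at most three coordinates, so its first three derivatives are bounded by an absolute constant. With $t_u=\sin(s_u/b)/\sin(1/b)\in[0,1]$, we have
$$\Phi(s/b)=\frac{\sin^3(1/b)}{m^2}\,\mathrm{cut}(s)\in[0,1],\qquad\mathrm{cut}(s)=\sum_{u,v}G_{uv}\,t_u(1-t_v).$$
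The prefactor is $\Theta(m^{-8})$. The quantity $\mathrm{cut}(s)$ is the expected size of a random cut with marginals $t_u$. Its maximum over witnesses is therefore $\mathrm{OPT}$.

Suppose the witness has law proportional to $\exp(\Upsilon\,\mathrm{cut}(s))$, with
$$\Upsilon\ge2(T_0+3).\tag{19}$$
Then $\mathrm{cut}(s)\le\mathrm{OPT}-1/2$ has probability at most $2^{T_0}e^{-T_0-3}<0.05$. A sampler with error $1/4$ therefore determines $\mathrm{OPT}$ with probability at least $2/3$. It remains to arrange (19) for large $m$.

**Part 1.** Take
$$w=m^{10},\qquad\tau=w^{\lceil1/\delta\rceil},\qquad N=wb\tau,\qquad n=T=N/2,$$
and pad the prompt with zeros. Then $N=\mathrm{poly}(m)$ and $\log w\le\delta\log N$.

The denominator in (18) lies in $[N,2N]$. The map $F_i$ rescales (18) by a known factor in $[1,2]$ to obtain $s/b$, and returns $o_i=\Phi(s/b)$. By (17),
$$\Upsilon=\Theta(Tm^{-8})=\Theta(m^4\tau),$$
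so (19) holds. The model depends only on $m$, and the graph appears only in the prompt. This proves both the uniform and the nonuniform statement.

**Part 2.** Take $w=\tau=1$ and $n=m^2$, so that all attention is uniform. At position $b$, (18) equals $s/b$. The first layer writes $\Phi(s/b)$ at this position and $0$ elsewhere. Each later layer replaces this scalar by its average over the positions $j\le i$. The model is $O_\alpha(1)$-bounded, and the final scalars satisfy
$$\sum_{i=b}^{N-1}o_i=\Phi(s/b)\sum_{b\le i_2\le\dots\le i_L<N}\frac1{i_2\cdots i_L}.$$
The last sum is at least $\log^{L-1}(N/b)/(L-1)!$. Thus (19) holds for a choice of $N$ with $\log N=\Theta_{\alpha,L}(m^{9/(L-1)})$.

For $L\ge11$ we have $N=2^{o(m)}$, so the instance can be built in time $2^{o(m)}$. A sampler with running time $\exp(o(\log^{(L-1)/9}N))$ would then solve Max-Cut in time $2^{o(m)}$. ∎
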